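\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\def\bfa{\mathbf{a}}
\def\bfb{\mathbf{b}}
\def\bfd{\mathbf{d}}
\def\bfe{\mathbf{e}}
\def\bfh{\mathbf{h}}
\def\bfu{\mathbf{u}}
\def\bfw{\mathbf{w}}
\def\bfx{\mathbf{x}}
\def\bfy{\mathbf{y}}
\def\bfz{\mathbf{z}}
\def\bfA{\mathbf{A}}
\def\bfC{\mathbf{C}}
\def\bfH{\mathbf{H}}
\def\bfI{\mathbf{I}}
\def\bfP{\mathbf{P}}
\def\bfQ{\mathbf{Q}}
\def\bfS{\mathbf{S}}
\def\bfzero{\mathbf{0}}
\def\bftheta{\boldsymbol{\theta}}
\def\bfdelta{\boldsymbol{\delta}}
\def\hu{\hat{\mathbf{u}}}
\def\hth{\hat{\boldsymbol{\theta}}}

\title{The influence function of Cauchy principal component analysis by completing the square}
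\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cauchy principal component analysis (PCA) selects the direction along which the maximized Cauchy likelihood of the projected data is smallest. Its main theoretical support is a formula of Fayomi, Pantazis, Tsagris and Wood for the influence function of that direction. We give a short proof, in which scale equivariance removes the unit-norm constraint and the formula is read off from one Taylor expansion by completing the square twice. No estimating equation is differentiated, and neither Lagrange multipliers nor the implicit function theorem are needed. The argument also shows that the influence function exists, corrects the formula printed in the original preprint, and determines exactly the rays along which the influence of an outlier stays bounded.
\end{abstract}

\section{Introduction}
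A few outlying observations are enough to turn the principal components of a data set in an arbitrary direction. As a remedy, \citet{FPTW} start from the description of classical PCA as a minimax problem for a Gaussian likelihood, and put a Cauchy likelihood in its place. Their main theorem (Proposition 3.1 of their paper) expresses the influence function of the leading direction as $\bfA^{-1}\bfb$, where only the vector $\bfb$ depends on the outlier. Their robustness result (Corollary 3.1) follows from it.\footnote{Numbering and comparisons refer to the arXiv preprint of November 2022. We have not seen the text of the journal version.} The aim of this note is to prove both results more simply.

The original proof perturbs the first-order condition on the sphere. To do so it represents the perturbed direction trigonometrically, expands a moving projection matrix, differentiates the fitted Cauchy parameters implicitly, and multiplies out the resulting series. We work instead with values of the likelihood. On that level, normalizing a direction only adds a logarithm, and contamination only adds a linear term. What remains is to maximize one quadratic and to minimize another.

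Section \ref{sec:prelim} sets up the problem and records the two facts that we need. Section \ref{sec:main} contains the influence function and its consequences for robustness, and Section \ref{sec:concl} concludes. The proof of the main proposition is in Appendix \ref{app:prop}. Appendix \ref{app:lemma} establishes the convergence of the perturbed direction, which the original proof takes for granted.

\subsection{Literature review on influence functions in PCA}
The influence function is due to \citet{Hampel}, and \citet{Critchley} studied it for classical PCA. \citet{LiChen} proposed to robustify PCA by maximizing a robust scale of the projected data. For such projection pursuit estimators, \citet{CrouxRG} obtained influence functions at elliptical distributions and \citet{Cui} obtained limiting distributions. For Cauchy PCA at a general distribution, the only earlier derivation known to us is that of \citet{FPTW}. One could also apply the usual M-estimation calculus to the direction, the Cauchy parameters and a Lagrange multiplier jointly. One must then show that the perturbed minimax point solves the estimating equations, and invert a bordered Jacobian. Neither step arises here.

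The devices that we combine are known. Removing a norm constraint by homogeneity is the idea behind the Rayleigh quotient. Locating an optimizer by completing the square is classical in asymptotic statistics; see \citet{Pollard} and the proof of Theorem 5.23 in \citet{vdV}. The concavity of the Cauchy log-likelihood along geodesics is found in \citet{AMR} and, in the form used below, in \citet{Severa}. Its use to confine a maximizer follows Lemma 2 of \citet{HjortPollard}. We prove everything that we need from these sources.

\section{Preliminaries on Cauchy PCA}\label{sec:prelim}
Let $F$ be a distribution on $\mathbb R^p$. For $\bfu\in\mathbb R^p$ and $\bftheta=(\mu,\sigma)^T$ with $\sigma>0$, put
\[
g(c,\bftheta)=\log(\sigma/\pi)-\log\{\sigma^2+(c-\mu)^2\},\qquad
l(\bfu|\bftheta)=\int g(\bfx^T\bfu,\bftheta)\,dF(\bfx).
\]
Fix an outlier $\bfz\in\mathbb R^p$, and let $\Delta_{\bfz}$ be the point mass at $\bfz$. The distribution $(1-\epsilon)F+\epsilon\Delta_{\bfz}$ is a positive multiple of $F+t\Delta_{\bfz}$, where $t=\epsilon/(1-\epsilon)\ge0$. A positive factor moves no optimizer, so we may work with
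\[
l_t(\bfu|\bftheta)=l(\bfu|\bftheta)+t\,g(\bfz^T\bfu,\bftheta),\qquad
m_t(\bfu)=\sup_{\bftheta}\,l_t(\bfu|\bftheta).
\]
The leading Cauchy principal direction $\hu$ of $F$ minimizes $m_0$ over the unit sphere, and its contaminated version $\hu_t$ is any minimizer of $m_t$ there. Since $m_t$ is even, we choose the sign so that $\hu_t^T\hu\ge0$. As $t/\epsilon\to1$, the influence function is
\[
IF_{\hu}(\bfz,F)=\lim_{t\to0+}\frac{\hu_t-\hu}{t}.
\]

We keep the two standing conventions of \citet{FPTW}. The first is implicit in their definition of $\hu$, and the second is used throughout their proof.
\begin{description}
\item[i.] The problem is well posed at $F$. That is, $l$ is finite, $\hu$ is unique up to sign, and $l(\hu|\cdot)$ has a unique maximizer $\hth=(\hat\mu,\hat\sigma)^T$.
\item[ii.] The function $l$ can be differentiated twice under the integral sign at $(\hu,\hth)$.
\end{description}
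The first and second derivatives of $g$ are bounded when $\sigma$ stays away from zero. Hence (ii) is automatic if $F$ has finite second moments, although we do not assume that it does.

\subsection{Scale equivariance}
For every $r>0$ we have $g(c/r,\bftheta/r)=g(c,\bftheta)+\log r$. Differentiation at $r=1$, with subscripts denoting partial derivatives, gives
\begin{equation}\label{euler}
c\,g_c+\bftheta^Tg_{\bftheta}=-1 .
\end{equation}
The same identity gives $m_t(\bfu/r)=m_t(\bfu)+(1+t)\log r$. Every unit vector near $\hu$ has the form $\bfu(\bfh)=(\hu+\bfh)/\sqrt{1+\|\bfh\|^2}$ for a small $\bfh\perp\hu$, and therefore
\begin{equation}\label{sphere}
m_t(\bfu(\bfh))=m_t(\hu+\bfh)+\tfrac{1+t}{2}\log(1+\|\bfh\|^2).
\end{equation}
The last term is the whole effect of the normalization.

\subsection{Continuity under contamination}
The following qualitative fact allows us to work near $(\hu,\hth)$. It needs only convention (i), and is proved in Appendix \ref{app:lemma}.

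\begin{lemma}\label{lem}
\textup{(a)} For $(t,\bfu)$ near $(0,\hu)$ the supremum $m_t(\bfu)$ is attained, and all maximizers tend to $\hth$ as $(t,\bfu)\to(0,\hu)$.
\textup{(b)} Minimizers $\hu_t$ exist, and $\hu_t\to\hu$ as $t\to0$.
\end{lemma}

\section{Robustness of the leading direction}\label{sec:main}
A bar over a derivative of $g$ means evaluation at the uncontaminated fit, as in $\bar g_c(\bfx)=g_c(\bfx^T\hu,\hth)$. We treat $g_{\bftheta}$ as a column and $g_{c\bftheta}$ as a row. The blocks of the Hessian of $l$ at $(\hu,\hth)$ are then
\[
\bfH=\int\bar g_{cc}(\bfx)\,\bfx\bfx^T dF(\bfx),\quad
\bfC=\int\bfx\,\bar g_{c\bftheta}(\bfx)\,dF(\bfx),\quad
\bfI_F=\int\bar g_{\bftheta\bftheta}(\bfx)\,dF(\bfx).
\]
Let $\bfP=\bfI_p-\hu\hu^T$ be the projection onto $\hu^\perp$. The next statement is Proposition 3.1 of \citet{FPTW}, with the corrections explained in Remark \ref{rem:print}.

\begin{proposition}\label{prop}
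Suppose that $\bfI_F$ and
\[
\bfA=\bfI_p\int\bar g_c(\bfx)\,\bfx^T\hu\,dF(\bfx)-\bfP\bfH\bfP+\bfP\bfC\,\bfI_F^{-1}\bfC^T\bfP
\]
are invertible. Then the influence function exists at every $\bfz\in\mathbb R^p$, and
\[
IF_{\hu}(\bfz,F)=\bfA^{-1}\bfb,\qquad
\bfb=\bfP\big\{\bar g_c(\bfz)\,\bfz-\bfC\,\bfI_F^{-1}\bar g_{\bftheta}(\bfz)\big\}.
\]
Moreover, the integral that multiplies $\bfI_p$ equals $-1$.
\end{proposition}

\begin{proof}
We expand $l_t$ to second order and complete the square, first in the Cauchy parameters and then in the direction; see Appendix \ref{app:prop}.
\end{proof}

\begin{Remark}\label{rem:print}
The matrix $\bfA$ in the preprint has two misprints: $\bar g_{c\bftheta}$ for $\bar g_c$ in the first term, and $\bfx^T\bfx$ for $\bfx\bfx^T$ in the second. Also, $\bfb$ is printed as $\bar g_c(\bfz)\bfz+\bfC\bfI_F^{-1}\bar g_{\bftheta}(\bfz)$, without $\bfP$ and with a plus sign. That version cannot hold. The influence function of a unit vector is orthogonal to it, and $\hu^T\bfA=-\hu^T$, so $\hu^T\bfb$ must vanish. But differentiating (\ref{euler}) in $\bftheta$ and integrating gives $\hu^T\bfC=-\hth^T\bfI_F$. At $\bfz=\bfzero$ the printed vector therefore has $\hu^T\bfb=-\hth^T\bar g_{\bftheta}(\bfzero)=1$, by (\ref{euler}) again.
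\end{Remark}

Corollary 3.1 of \citet{FPTW} says that the influence of $\alpha\bfz$ stays bounded as $\alpha\to\infty$, provided that $\bfz\not\perp\hu$ or $\hat\mu=0$. Identity (\ref{euler}) gives this in a quantitative form, and the remaining case can be settled at the same time.

\begin{corollary}
Under the assumptions of Proposition \ref{prop} there is a constant $K$, depending only on $F$, such that
\[
\|IF_{\hu}(\bfz,F)\|\le K(1+|\tan\phi|)\qquad\text{for all }\bfz\not\perp\hu,
\]
where $\phi$ is the angle between $\bfz$ and $\hu$. On the hyperplane $\bfz\perp\hu$, the influence function is bounded if $\hat\mu=0$ and grows linearly in $\|\bfz\|$ if $\hat\mu\ne0$.
\end{corollary}

\begin{proof}
The derivatives
\[
g_\mu=-g_c=\frac{2(c-\mu)}{\sigma^2+(c-\mu)^2},\qquad
g_\sigma=\frac1\sigma\cdot\frac{(c-\mu)^2-\sigma^2}{(c-\mu)^2+\sigma^2}
\]
are at most $1/\sigma$ in absolute value. Hence $\bfb=\bar g_c(\bfz)\bfP\bfz+O(1)$ uniformly in $\bfz$, and $\bar g_c(\bfz)\,\bfz^T\hu$ is bounded by (\ref{euler}). The first claim follows because $\|\bfP\bfz\|=|\bfz^T\hu|\,|\tan\phi|$. The second follows because $\bar g_c(\bfz)\bfP\bfz=2\hat\mu\bfz/(\hat\sigma^2+\hat\mu^2)$ when $\bfz\perp\hu$.
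\end{proof}

For $p\ge2$, boundedness along rays cannot be improved to boundedness on $\mathbb R^p$. On the hyperplane $\bfz^T\hu=\hat\mu+\hat\sigma$ we have $\bfb=-\bfP\bfz/\hat\sigma+O(1)$, which is unbounded.

\section{Conclusion}\label{sec:concl}
The influence function of the leading Cauchy principal direction can be found by comparing values of the likelihood near a single point. Seen in this way, each part of the formula has a plain origin. The term $-\bfI_p$ comes from the logarithm in (\ref{sphere}), the term in $\bfH$ is the curvature at fixed Cauchy parameters, and $\bar g_c(\bfz)\bfP\bfz$ is the direct pull of the outlier. The two terms containing $\bfI_F^{-1}$, one in $\bfA$ and one in $\bfb$, come from the single square that is completed when the location and scale are refitted.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

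\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}
\begin{proof}
Finiteness of $l$ at the coordinate vectors makes $\log(1+\|\bfx\|^2)$ integrable. By dominated convergence, $l_t(\bfu|\bftheta)$ is then continuous in $(t,\bfu,\bftheta)$.

(a) Write $\mu=\hat\mu+\hat\sigma\nu$, $\sigma=\hat\sigma s$ and $\bfy=((c-\hat\mu)/\hat\sigma,\,1)^T$. Then
\[
g(c,\bftheta)=-\log(\pi\hat\sigma\,\bfy^T\bfQ\bfy),\qquad
\bfQ=\frac1s\begin{pmatrix}1&-\nu\\-\nu&\nu^2+s^2\end{pmatrix}.
\]
Here $\bfQ$ runs once through the positive definite matrices of determinant one. So we may use $\bfS=\log\bfQ$, in the plane of symmetric matrices of trace zero, as a coordinate for $\bftheta$, with $\hth$ at the origin. Diagonalizing $\bfS$ shows that $\bfy^Te^{\tau\bfS}\bfy$ is a nonnegative combination of two exponentials in $\tau$, and so is log-convex. Thus $l_t(\bfu|\cdot)$ is concave along every ray from the origin.

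Take any circle centred at the origin. On it, $l_t(\bfu|\bftheta)<l_t(\bfu|\hth)$ holds for $(t,\bfu)=(0,\hu)$, and hence, by compactness, for all nearby $(t,\bfu)$. Concavity extends the inequality to the exterior of the circle. The supremum is therefore attained, and only inside the circle, which can be as small as we please.

(b) As a supremum of continuous functions, $m_t(\bfu)$ is lower semicontinuous in $(t,\bfu)$, so $m_t$ attains its minimum on the sphere. If $\hu_t\to\bfu_*$ along a sequence $t\to0$, then
\[
m_0(\bfu_*)\le\liminf m_t(\hu_t)\le\lim m_t(\hu)=m_0(\hu),
\]
where the equality comes from (a). Uniqueness and the choice of sign give $\bfu_*=\hu$. Since the sphere is compact, $\hu_t\to\hu$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}
\begin{proof}
Since $\hth$ maximizes $l(\hu|\cdot)$, we have $\int\bar g_{\bftheta}\,dF=\bfzero$, and the invertible matrix $\bfI_F$ is negative definite. Integrating (\ref{euler}) now gives $\int\bar g_c(\bfx)\,\bfx^T\hu\,dF=-1$.

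Let $\bfh\perp\hu$, and put $\bfa=\int\bar g_c(\bfx)\,\bfx\,dF$ and $\bfw=\bfC^T\bfh+t\,\bar g_{\bftheta}(\bfz)$. As $(t,\bfh,\bfdelta)\to0$, Taylor's formula reads
\begin{align*}
l_t(\hu+\bfh\,|\,\hth+\bfdelta)={}&l_t(\hu|\hth)+\bfa^T\bfh+t\,\bar g_c(\bfz)\,\bfz^T\bfh+\tfrac12\bfh^T\bfH\bfh\\
&+\bfw^T\bfdelta+\tfrac12\bfdelta^T\bfI_F\bfdelta+o(\|\bfdelta\|^2+\|\bfh\|^2+t^2).
\end{align*}

\emph{The first square.} With $\bfd=\bfdelta+\bfI_F^{-1}\bfw$, the second line equals
\[
-\tfrac12\bfw^T\bfI_F^{-1}\bfw+\tfrac12\bfd^T\bfI_F\bfd+o(\|\bfd\|^2+\|\bfh\|^2+t^2).
\]
By Lemma \ref{lem}(a) any maximizing $\bfd$ tends to zero with $(t,\bfh)$, so at that point $\frac12\bfd^T\bfI_F\bfd+o(\|\bfd\|^2)\le0$. The maximum is thus at most $-\frac12\bfw^T\bfI_F^{-1}\bfw+o(\|\bfh\|^2+t^2)$, and $\bfd=\bfzero$ gives the matching lower bound. Substituting for $\bfw$ and adding the term $\frac12\|\bfh\|^2$ supplied by (\ref{sphere}), we obtain
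\begin{equation}\label{profile}
m_t(\bfu(\bfh))=\kappa_t+\bfa^T\bfh+t\,\bfb^T\bfh-\tfrac12\bfh^T\bfA\bfh+o(\|\bfh\|^2+t^2),
\end{equation}
where $\kappa_t$ does not depend on $\bfh$.

\emph{The second square.} For $t=0$ the left side of (\ref{profile}) is smallest at $\bfh=\bfzero$, so $\bfa^T\bfh=0$ and $\bfh^T\bfA\bfh\le0$ for all $\bfh\perp\hu$. The matrix $\bfA$ is symmetric and invertible, and $\bfA\hu=-\hu$. It is therefore negative definite, and $\bfA^{-1}\bfb\perp\hu$. With $\bfe=\bfh-t\bfA^{-1}\bfb$ and a new constant $\kappa_t'$, (\ref{profile}) becomes
\[
m_t(\bfu(\bfh))=\kappa_t'-\tfrac12\bfe^T\bfA\bfe+o(\|\bfe\|^2+t^2).
\]
By Lemma \ref{lem}(b), $\hu_t=\bfu(t\bfA^{-1}\bfb+\bfe_t)$ with $\bfe_t\to\bfzero$. The value at this minimizer does not exceed the value at $\bfe=\bfzero$, so $-\bfe_t^T\bfA\bfe_t\le o(\|\bfe_t\|^2+t^2)$, which forces $\bfe_t=o(t)$. Since $\bfu(\bfh)=\hu+\bfh+O(\|\bfh\|^2)$, we conclude that
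\[
\hu_t=\hu+t\,\bfA^{-1}\bfb+o(t).\qedhere
\]
\end{proof}

\end{document}
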